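# DSB: Optimal Matrix–Vector Complexity for the Grothendieck and Max-Cut SDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper presents dyadic sketched balancing (DSB), a randomized method for semidefinite programs with unit diagonal. DSB computes a solution of relative error $\varepsilon$ and a dual certificate from $\widetilde O(\varepsilon^{-3/2})$ matrix–vector products. This holds for the Grothendieck relaxation of any matrix and for every positive semidefinite cost, including Max-Cut. On an input of size $N$ the running time is $\widetilde O(N\varepsilon^{-3/2})$, whereas the best previous nearly linear bound is $\widetilde O(N\varepsilon^{-7/2})$, for a weaker additive error. We also prove that every adaptive randomized algorithm needs $\Omega(\varepsilon^{-3/2})$ products. The matrix–vector complexity of these programs is therefore determined up to logarithmic factors.

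## 1. Introduction

For a symmetric matrix $C\in\mathbb R^{n\times n}$, consider the semidefinite program (SDP)
$$
\mathrm{OPT}(C):=\max\{\langle C,X\rangle:\ X\succeq0,\ X_{ii}=1\text{ for all }i\}.\tag{1}
$$
Problem (1) is the standard relaxation of Max-Cut (Goemans and Williamson, 1995) and of the cut norm (Alon and Naor, 2006). In machine learning it is used for community detection and synchronization (Montanari and Sen, 2016; Mei et al., 2017), and it is the linear subproblem of max-norm constrained learning (Jaggi, 2013). In these applications one wants a running time nearly linear in the input size $N:=n+\mathrm{nnz}(C)$. Scalable solvers therefore rely on products $x\mapsto Cx$.

The early methods of Klein and Lu (1996) and Arora et al. (2005) use a number of products that grows polynomially with $n$. The same is true of the guarantees for low-rank and Frank–Wolfe methods in Mei et al. (2017) and Pham et al. (2023). Solvers for simplex–spectrahedron games, such as that of Carmon et al. (2019), also lose a polynomial factor here, because the constraints of (1) have width $n$ in that formulation.

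Nearly linear time was reached with matrix multiplicative weights (Arora and Kale, 2007). Its iterates have the form
$$
X_t\ \propto\ \exp\Big(\eta\sum_{u<t}\big(C-\mathrm{Diag}(y_u)\big)\Big),
$$
where $y_u$ is chosen from a random sketch of the diagonal of $X_u$. There are $\varepsilon^{-2}$ iterations, each sketch has $\varepsilon^{-2}$ columns, and each column costs $\varepsilon^{-1/2}$ products, up to logarithms. Lee and Padmanabhan (2020) lowered the total to $\widetilde O(\varepsilon^{-7/2})$ by sketching the change of the diagonal between iterations. Jambulapati and Tian (2023) treat the wider class of box–spectrahedron games.

To our knowledge, $7/2$ is the best exponent known for a nearly linear method, and the optimal exponent has been open. Moreover, the error in that bound is $\varepsilon\sum_{ij}|C_{ij}|$. This is a relative error for graph Laplacians, but in the Grothendieck problem the sum can exceed the optimum by a factor of order $\sqrt n$.

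**Our Contributions.** We show that the optimal exponent is $3/2$, and that it is attained with relative error.

- We design a balancing iteration that needs only $\widetilde O(1)$ sketch columns per step on average. The reason is that the squared displacement of the sketched matrix grows linearly in the number of steps.
- We prove that $\widetilde O(\varepsilon^{-3/2})$ products give a $(1-\varepsilon)$-optimal solution of rank $O(1/\varepsilon)$ to the Grothendieck relaxation of an arbitrary matrix.
- We prove a lower bound of $\Omega(\varepsilon^{-3/2})$ products. It allows adaptivity, randomization, unlimited computation and outputs of any rank.
- We extend the method to positive semidefinite and general symmetric costs. Table 1 compares the running times.

**Table 1.** Running times for Problem (1). The cases are defined in Section 2.

| Method | Cost matrix | Error | Time |
|---|---|---|---|
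| Klein and Lu (1996) | Laplacian | $\varepsilon\,\mathrm{OPT}$ | $\widetilde O(Nn\varepsilon^{-3})$ |
| Arora et al. (2005) | Cases 1, 2 | $\varepsilon\,\mathrm{OPT}$ | $\widetilde O(Nn^{3/2}\varepsilon^{-5/2})$ |
| Lee and Padmanabhan (2020) | Case 3 | $\varepsilon\sum\lvert C_{ij}\rvert$ | $\widetilde O(N\varepsilon^{-7/2})$ |
| DSB | Cases 1, 2 | $\varepsilon\,\mathrm{OPT}$ | $\widetilde O(N\varepsilon^{-3/2})$ |
| DSB | Case 3 | $\varepsilon\sum\lvert C_{ij}\rvert$ | $\widetilde O(N\varepsilon^{-3/2})$ |

## 2. Preliminaries

The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Functions of vectors act entrywise, and $\circ$ is the entrywise product. We count exact arithmetic operations and Gaussian draws. The accuracy $\varepsilon$ and the failure probability $\delta$ lie in $(0,1/2)$, and $\widetilde O$ hides powers of $\log(n/(\varepsilon\delta))$.

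For a matrix $Z$, let $r(Z)$ be the vector of its row norms, so that $\|r(Z)-r(Z')\|\le\|Z-Z'\|_F$. Let $\mathrm{unit}(Z)$ be $Z$ with its rows normalized, where a zero row is replaced by any unit vector.

A *sketch of width $k$* is a matrix $\Xi\in\mathbb R^{n\times k}$ with independent $\mathcal N(0,1/k)$ entries. Since $(\sqrt x-1)^2\le(x-1)^2$ and $\chi_k^2/k$ has variance $2/k$,
$$
\mathbb E\|r(Z\Xi)-r(Z)\|^2\le\tfrac2k\|Z\|_F^2.\tag{2}
$$

A vector $y$ with $\mathrm{Diag}(y)\succeq C$ is a *certificate*: it proves $\mathrm{OPT}(C)\le\sum_iy_i$. We distinguish three cases of Problem (1).

- **Case 1:** $C=\frac12\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$ for a rectangular matrix $A\ne0$. Then (1) is the Grothendieck relaxation, which maximizes $\sum_{ij}A_{ij}\langle u_i,v_j\rangle$ over unit vectors.
- **Case 2:** $C\succeq0$, e.g., Max-Cut.
- **Case 3:** $C$ is any symmetric matrix, e.g., a centered adjacency matrix. The optimum may vanish, so the error is measured additively.

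Section 3 and Section 4.1 treat Case 1, to which Section 5 reduces the others. In Case 1, taking the $v_j$ to be coordinate vectors shows that $\mathrm{OPT}\ge\sum_i\|A_{i\cdot}\|$. Hence $\|C\|_F\le\mathrm{OPT}\le n\|C\|_F$. The algorithm first rescales $C$, using $\widetilde O(1)$ products (Appendix D), so that
$$
n\le\|C\|_F\le2n,\qquad\text{and in particular}\qquad \mathrm{OPT}\ge n.\tag{3}
$$

## 3. Dyadic Sketched Balancing

DSB searches for a diagonal scaling of $C$ whose leading eigenvectors have row norms that match the scaling. Such a scaling yields both a certificate and a primal solution.

### 3.1 Balancing Step

Set $\alpha=10^{-5}\varepsilon$ and $\lambda=1+\alpha$. Let $p=2^J$ be the least power of two with $\lambda^p\ge4pn^2$. Then
$$
p\alpha\ge\ln(4pn^2)\ge2,\qquad\lambda^{p/2}<2pn^2,\qquad p=O(\varepsilon^{-1}\log(n/\varepsilon)).\tag{4}
$$
For $s\in\mathbb R^n_{>0}$ and $S=\mathrm{Diag}(s)$, define
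$$
M=S^{-1}CS^{-1},\qquad U=M^{p/2},\qquad a=r(U),
$$
so that $a_i^2=(M^p)_{ii}$. The potential and the residual are
$$
F(s)=p\|s\|^2+\operatorname{tr}M^p,\qquad\rho(s)=\|s-a\|^2 .
$$
We call $s$ *admissible* if $\|M\|\le\lambda$. This holds whenever $F(s)\le4pn^2$. For admissible $s$ the vector $\lambda s^2$ is a certificate, so
$$
n\le\mathrm{OPT}\le\lambda\|s\|^2.\tag{5}
$$

Given an estimate $\hat a_t$ of $a_t$, the update is
$$
\theta_{t,i}=\min\{2,\max\{\tfrac12,\ \hat a_{t,i}/s_{t,i}\}\},\qquad s_{t+1}=s_t\circ\theta_t^{1/(2p)}.\tag{6}
$$
It is a damped analogue of the matrix balancing step of Osborne (1960). We analyze it with the Lieb–Thirring inequality, whose use in packing SDPs goes back to Allen-Zhu et al. (2016).

In computations, $U$ is replaced by $\widetilde U=P(M)$. Here $P$ is a polynomial of degree at most $d=\lceil\sqrt{p\ln(4p^2n^2)}\,\rceil$ with $|P(x)-x^{p/2}|\le1/p$ on $[-\lambda,\lambda]$ (Appendix A). For admissible $s$,
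$$
\|\widetilde U-U\|_F\le\xi:=\sqrt n/p.\tag{7}
$$

### 3.2 Dyadic Snapshots

We estimate differences of row norms. Unlike for squared row norms, the error then depends only on the distance between the two matrices, however large their rows are. The next lemma is a form of the increment inequality of Schechtman (2006) and Liaw et al. (2017).

**Lemma 1.** *Let $Z,Z'\in\mathbb R^{n\times n}$ be fixed and $\gamma,\beta\in(0,1)$. A sketch $\Xi$ of width at least $72\gamma^{-2}\ln(2n/\beta)$ satisfies, with probability at least $1-\beta$,*
$$
\big\|[r(Z\Xi)-r(Z'\Xi)]-[r(Z)-r(Z')]\big\|\le\gamma\|Z-Z'\|_F .
$$

DSB runs $K$ epochs of $p$ steps, with
$$
K=1+\lceil138\ln(3n/\alpha)\rceil,\qquad\gamma=\frac1{150(J+1)},\qquad b=\lceil72\gamma^{-2}\ln(6nKp/\delta)\rceil .
$$
For $1\le t<p$, let $\ell(t)$ be the largest power of two dividing $t$. The snapshot of step $t$ is step $t^-=t-\ell(t)$. Put $\ell(0)=p$. With a fresh sketch $\Xi_t$ of width $b\,\ell(t)$, the estimator is
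$$
\hat a_0=r(\widetilde U_0\Xi_0),\qquad
\hat a_t=\hat a_{t^-}+r(\widetilde U_t\Xi_t)-r(\widetilde U_{t^-}\Xi_t).\tag{8}
$$
Sketching differences for Problem (1) is due to Lee and Padmanabhan (2020). Nested snapshots appear in Zhou et al. (2018), and the dyadic schedule in Dwork et al. (2010).

**Algorithm 1: DSB for Case 1**

**Input:** products with $C$, the accuracy $\varepsilon$, and the failure probability $\delta$.
**Initialize:** rescale $C$ to satisfy (3), and set $s=\sqrt{2n}\,\mathbf 1$.

1. For each of $K$ epochs:
   - set $s_0=s$;
   - for $t=0,\dots,p-1$, compute $\hat a_t$ by (8) and $s_{t+1}$ by (6);
   - set $s=s_p$.
2. Repeat $\lceil2\ln(3/\delta)\rceil$ times, using the iterates of the last epoch:
   - draw $t$ uniformly from $\{0,\dots,p-1\}$ and a sketch $\Xi$ of width $\lceil1/\alpha\rceil$;
   - form $V=\mathrm{unit}\big((I+M_t)\widetilde U_t\Xi\big)$ and $y=\lambda s_t^2$.

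**Output:** the pair with the smallest gap $\sum_iy_i-\langle C,VV^T\rangle$, with $y$ returned to the original scale.

## 4. Convergence Analysis

This section states the guarantee for DSB and the matching lower bound. All proofs are in the appendices. Within an epoch, write $F_t=F(s_t)$, $\rho_t=\rho(s_t)$ and $e_t=\|\hat a_t-a_t\|^2$. The analysis rests on a deterministic fact.

**Lemma 2.** *For arbitrary estimates $\hat a_t$, the iterates (6) of an epoch satisfy*
$$
F_{t+1}\le F_t-\tfrac12\rho_t+2e_t,\tag{9}
$$
*and, for $0\le\tau\le t\le p$,*
$$
\|U_\tau-U_t\|_F^2\le130\sum_{u=\tau}^{t-1}(\rho_u+e_u)+2(t-\tau)\rho_t.\tag{10}
$$

Summing single-step displacements by the triangle inequality would lose a factor $t-\tau$ in (10). We instead bound the displacement by a Bregman-type divergence of $F$, linearized at the current iterate. Allen-Zhu (2018) and Shang et al. (2018) control the variance of finite-sum gradient estimators in this way.

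### 4.1 Upper Bound

By (10), a sketch of width proportional to $\ell$ suffices for a difference across $\ell$ steps. Let $\mathcal A$ be the event that, at every step of every epoch, the conclusion of Lemma 1 holds for $\Xi_t$ with accuracy $\gamma/\sqrt{\ell(t)}$. The pair of matrices is $(\widetilde U_t,\widetilde U_{t^-})$, or $(\widetilde U_0,0)$ when $t=0$. Both matrices are determined before $\Xi_t$ is drawn, so a union bound gives $\Pr(\mathcal A)\ge1-\delta/3$.

**Lemma 3.** *Suppose that (3) and $\mathcal A$ hold. Then all iterates are admissible, and in every epoch*
$$
\sum_{t<p}e_t\le\frac18\Big(\|s_0\|^2+\sum_{t<p}\rho_t\Big).
$$

The next lemma bounds the duality gap by the *squared* imbalance. Row norms are thus needed only to relative accuracy about $\sqrt\varepsilon$.

**Lemma 4.** *Suppose that (3) holds and $s$ is admissible. Let $V=\mathrm{unit}((I+M)\widetilde U\Xi)$, where $\Xi$ is a sketch of width $\lceil1/\alpha\rceil$. Then*
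$$
\lambda\|s\|^2-\mathbb E\langle C,VV^T\rangle\le15\rho(s)+400\alpha\,\mathrm{OPT}.
$$

**Theorem 5.** *In Case 1, with probability at least $1-\delta$, Algorithm 1 returns a matrix $V$ with unit rows and $O(1/\varepsilon)$ columns, and a certificate $y$, such that*
$$
\sum_iy_i-\langle C,VV^T\rangle\le\varepsilon\,\mathrm{OPT}(C).
$$
*It uses $O\big(\varepsilon^{-3/2}\log^7(n/(\varepsilon\delta))\big)$ products with $C$, and $O(n)$ further operations per product. Its running time is $\widetilde O(N\varepsilon^{-3/2})$.*

No width or condition number of $A$ enters this bound.

### 4.2 Lower Bound

**Theorem 6.** *There is an $\varepsilon_0>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-6}$. Suppose that a randomized algorithm accesses $C$ only through at most $T$ adaptively chosen products. Suppose that, for every $n\times n$ matrix $C\succeq0$, it returns with probability at least $2/3$ a feasible $X$ with $\langle C,X\rangle\ge(1-\varepsilon)\mathrm{OPT}(C)$. Then*
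$$
T\ge\varepsilon^{-3/2}/20000 .
$$

The hard instance is a shifted Gaussian matrix. The unit diagonal forces the output to spread over $\Omega(1/\varepsilon)$ directions, while $T$ products reveal only $O(T\sqrt\varepsilon)$ nearly extremal ones. The first effect is related to the rank-$k$ loss in Briët et al. (2010). The second is related to the PCA lower bound of Simchowitz et al. (2018). We prove the forms we need directly.

**Remark.** By the reduction in Corollary 7, Theorem 6 also holds in Case 1, up to a factor of two. It concerns algorithms that produce a solution from products. It does not bound the time of algorithms that read the entries of $C$.

## 5. Extensions of DSB

### 5.1 Positive Semidefinite Costs

**Corollary 7.** *The guarantee and the complexity of Theorem 5 are also attained in Case 2.*

For a graph with $n$ vertices and $m$ nonnegatively weighted edges, the Max-Cut relaxation is therefore solved to relative error $\varepsilon$ in time $\widetilde O((m+n)\varepsilon^{-3/2})$. The hyperplane rounding of Goemans and Williamson (1995) takes $O(n/\varepsilon)$ more operations. It gives a cut of expected weight at least $0.878(1-\varepsilon)$ times the maximum.

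### 5.2 General Symmetric Costs

**Corollary 8.** *Given $w$ with $-\mathrm{Diag}(w)\preceq C\preceq\mathrm{Diag}(w)$, one can find, with probability at least $1-\delta$, a feasible solution and a certificate with gap at most $\varepsilon\sum_iw_i$ in time $\widetilde O(N\varepsilon^{-3/2})$.*

The choice $w_i=\sum_j|C_{ij}|$ gives the accuracy of Lee and Padmanabhan (2020), faster by a factor $\varepsilon^{-2}$ up to logarithms. The choice $w_i=\|C\|$ gives error $\varepsilon n\|C\|$, which is the natural scale in synchronization problems.

## 6. Conclusions

We showed that the Grothendieck SDP and the unit-diagonal SDP with positive semidefinite cost have matrix–vector complexity $\widetilde\Theta(\varepsilon^{-3/2})$ at relative error $\varepsilon$. The upper bound also lowers the nearly linear running time for the Max-Cut relaxation by a factor $\varepsilon^{-2}$. We did not optimize constants or logarithms, and we make no claim about practical speed. It remains open whether the optimal value alone can be estimated with fewer products, and whether the exponent $3/2$ extends to block-diagonal constraints.

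## Appendix A. Known Facts and Proof of Lemma 1

A *GOE matrix* is $W=(\Gamma+\Gamma^T)/\sqrt{2n}$, where $\Gamma$ is an $n\times n$ standard Gaussian matrix.

**Property 1** (Lieb and Thirring, 1976). For $D,Y\succeq0$ and $p\ge1$, we have $\operatorname{tr}(DYD)^p\le\operatorname{tr}(D^pY^pD^p)$.

**Property 2** (Sachdeva and Vishnoi, 2014). The Chebyshev expansion of $x^q$, truncated at degree $d$, has error at most $2e^{-d^2/(2q)}$ on $[-1,1]$.

**Property 3** (Davidson and Szarek, 2001). For $k\ge2$, the singular values of a $k\times2$ standard Gaussian matrix are within $\sqrt2+x$ of $\sqrt k$ with probability at least $1-2e^{-x^2/2}$. A GOE matrix satisfies $\|W\|\le2+x$ with probability at least $1-2e^{-nx^2/4}$.

**Property 4** (Dumitriu and Edelman, 2002). The eigenvalues of a GOE matrix are distributed as those of a symmetric tridiagonal matrix with independent entries. Its diagonal entries are $\mathcal N(0,2/n)$, and its off-diagonal entries are $\chi_{n-1}/\sqrt n,\dots,\chi_1/\sqrt n$.

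Let $P_0$ be the polynomial of Property 2 for $q=p/2$, and set $P(x)=\lambda^{p/2}P_0(x/\lambda)$. By (4), its error on $[-\lambda,\lambda]$ is at most $4pn^2e^{-d^2/p}\le1/p$. The Chebyshev recurrence applies $P(M)$ to a vector with $d$ products and $O(nd)$ other operations.

**Proof of Lemma 1.** Let $k$ be the width, and fix a row index $i$. Choose $O\in\mathbb R^{n\times2}$ with orthonormal columns whose span contains the $i$th rows of $Z$ and $Z'$. Then $\sqrt k\,\Xi^TO$ is standard Gaussian. Put $\Omega=(O^T\Xi\Xi^TO)^{1/2}$. Property 3 with $x=\sqrt{2\ln(2n/\beta)}\ge\sqrt2$ gives
$$
\|\Omega-I\|\le2x/\sqrt k\le\gamma/3
$$
with probability at least $1-\beta/n$.

On this event, consider $\varphi(z)=\|\Xi^TOz\|-\|z\|=\|\Omega z\|-\|z\|$ on $\mathbb R^2$. For $z\ne0$,
$$
\|\nabla\varphi(z)\|=\Big\|\Omega\frac{\Omega z}{\|\Omega z\|}-\frac z{\|z\|}\Big\|
\le\|\Omega-I\|+\frac{2\|\Omega z-z\|}{\|z\|}\le\gamma .
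$$
Since $\varphi$ is continuous, it is $\gamma$-Lipschitz. The $i$th coordinate of the error is therefore at most $\gamma\|Z_{i\cdot}-Z'_{i\cdot}\|$ in absolute value. Take a union bound over $i$ and sum the squares. ∎

## Appendix B. Proof of Lemma 2

We first bound the change of the potential from both sides.

**Lemma 9.** *Let $s'=s\circ e^{v/(2p)}$ with $\|v\|_\infty\le p\ln2$, and let $M',U'$ correspond to $s'$. Then*
$$
F(s')-F(s)\le\sum_i\big[s_i^2(e^{v_i}-1)+a_i^2(e^{-v_i}-1)\big].\tag{11}
$$
*Moreover, for every $0<m\le p$,*
$$
\|U'-U\|_F^2\le F(s')-F(s)+\frac m2\rho(s)+\frac1m\|(s+a)\circ v\|^2.\tag{12}
$$

**Proof.** Put $h=v/(2p)$ and $D=\mathrm{Diag}(e^{-h})$, so that $M'=DMD$. Both $p$ and $q=p/2$ are even.

*Upper bound.* Let $Y=D|M|D$. Then $-Y\preceq M'\preceq Y$. If $\phi$ is a unit eigenvector of $M'$ with eigenvalue $x$, then $x^p\le(\phi^TY\phi)^p\le\phi^TY^p\phi$. Summing over an eigenbasis and using Property 1,
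$$
\operatorname{tr}M'^p\le\operatorname{tr}Y^p\le\operatorname{tr}(D^{2p}M^p)=\sum_ia_i^2e^{-v_i}.
$$
Together with $p(e^{v_i/p}-1)\le e^{v_i}-1$, this proves (11).

*Lower bound.* For real $x,y$, convexity of $x^q$ gives
$$
y^p-x^p-px^{p-1}(y-x)-(y^q-x^q)^2=2x^q\big(y^q-x^q-qx^{q-1}(y-x)\big)\ge0 .
$$
Let $(x_j,\phi_j)$ and $(y_l,\phi'_l)$ be orthonormal eigenpairs of $M$ and $M'$. Apply the inequality to $(x_j,y_l)$, multiply by $\langle\phi_j,\phi_l'\rangle^2$ and sum, as in the proof of Klein's inequality. The result is
$$
\operatorname{tr}M'^p-\operatorname{tr}M^p\ge p\operatorname{tr}\big(M^{p-1}(M'-M)\big)+\|U'-U\|_F^2.\tag{13}
$$

Write $E=D-I$, so that $M'-M=EM+ME+EME$. Young's inequality gives $|x_j^{p-1}x_l|\le\frac{p-1}px_j^p+\frac1px_l^p$. Hence
$$
\operatorname{tr}(M^{p-1}EME)=\sum_{j,l}x_j^{p-1}x_l(\phi_j^TE\phi_l)^2\ge-\operatorname{tr}(M^pE^2).
$$
It follows that
$$
\operatorname{tr}\big(M^{p-1}(M'-M)\big)\ge\operatorname{tr}\big(M^p(2E-E^2)\big)=\sum_ia_i^2\psi(h_i),
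$$
where $\psi(h)=4e^{-h}-e^{-2h}-3$.

We have $\psi(0)=0$ and $\psi'(0)=-2$. For $|h|\le\frac12\ln2$ we also have $\psi''(h)=4e^{-h}(1-e^{-h})\ge-4$. Thus $p\psi(h_i)\ge-v_i-v_i^2/(2p)$. Combining this with (13) and $p(e^{v_i/p}-1)\ge v_i$,
$$
F(s')-F(s)\ge\langle s-a,(s+a)\circ v\rangle-\frac1{2p}\|a\circ v\|^2+\|U'-U\|_F^2 .
$$
The inner product is at least $-\frac m2\rho(s)-\frac1{2m}\|(s+a)\circ v\|^2$. Also $\frac1{2p}\|a\circ v\|^2\le\frac1{2m}\|(s+a)\circ v\|^2$. These two bounds give (12). ∎

**Proof of (9).** Let $v_t=\ln\theta_t$, so that $\|v_t\|_\infty\le\ln2$. With indices dropped, a summand of (11) equals
$$
s^2(\theta-1)+a^2(\theta^{-1}-1)=\frac{(s\theta-a)^2}\theta-(s-a)^2 .
$$
Here $s\theta$ is the projection of $\hat a$ onto $[s/2,2s]$. If $|s\theta-a|\le|\hat a-a|$, the fraction is at most $2(\hat a-a)^2$. Otherwise one of the following holds.

- $\theta=2$ and $a>2s$. The fraction equals $(a-2s)^2/2\le(s-a)^2/2$.
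- $\theta=1/2$ and $a<s/2$. The fraction equals $(s-2a)^2/2\le(s-a)^2/2$.

In every case the summand is at most $2(\hat a-a)^2-\frac12(s-a)^2$. ∎

**Proof of (10).** On $[1/2,2]$ we have $|\ln\theta|\le(2\ln2)|\theta-1|$, and so $(\ln\theta)^2\le2(\theta-1)^2$. Projection gives $|s\theta-s|\le|\hat a-s|$. Therefore
$$
\|s_u\circ v_u\|^2\le2\|\hat a_u-s_u\|^2\le4(\rho_u+e_u).
$$
Any two iterates of an epoch satisfy $s_t\le\sqrt2\,s_u$ entrywise. Also $(s_t+a_t)^2\le8s_t^2+2(a_t-s_t)^2$, and $2(\ln2)^2<1$. Hence
$$
\|(s_t+a_t)\circ v_u\|^2\le64(\rho_u+e_u)+\rho_t.\tag{14}
$$

Apply (12) with $s=s_u$, $s'=s_{u+1}$ and $m=1$. Its left side is nonnegative, so (14) gives
$$
F_u-F_{u+1}\le66(\rho_u+e_u).\tag{15}
$$
For $\tau<t$, apply (12) again with $s=s_t$, $s'=s_\tau$, $m=t-\tau$ and $v=-\sum_{u=\tau}^{t-1}v_u$. By Cauchy–Schwarz,
$$
\|U_\tau-U_t\|_F^2\le F_\tau-F_t+\frac{t-\tau}2\rho_t+\sum_{u=\tau}^{t-1}\|(s_t+a_t)\circ v_u\|^2 .
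$$
Substituting (14) and (15) proves (10). ∎

## Appendix C. Proofs of Lemmas 3 and 4

### C.1 Proof of Lemma 3

Fix an epoch and $1\le m\le p$, and suppose that $s_0,\dots,s_{m-1}$ are admissible. Put $\mathcal R=\sum_{t<m}\rho_t$ and $\mathcal E=\sum_{t<m}e_t$. We first show that
$$
\mathcal E\le\tfrac18(\|s_0\|^2+\mathcal R).\tag{16}
$$

For $t<m$ and $0\le j\le J$, let $\pi_j=2^j\lfloor t/2^j\rfloor$. Then $\pi_0=t$ and $\pi_J=0$. Whenever $\pi_j\ne\pi_{j+1}$, we have $\ell(\pi_j)=2^j$ and $\pi_j^-=\pi_{j+1}$. Unrolling (8) on the event $\mathcal A$ gives
$$
\|\hat a_t-r(\widetilde U_t)\|\le\gamma\Big(2^{-J/2}\|\widetilde U_0\|_F+\sum_{j=0}^{J-1}2^{-j/2}\|\widetilde U_{\pi_j}-\widetilde U_{\pi_{j+1}}\|_F\Big).
$$
By (7), replacing each $\widetilde U$ by $U$ costs at most $\xi$ on the left and $8\gamma\xi\le\xi$ on the right.

Let $d_j(t)=\|U_{\pi_j}-U_t\|_F$, so that $d_0(t)=0$. We have $\|U_0\|_F\le\|a_t\|+d_J(t)$ and $\|U_{\pi_j}-U_{\pi_{j+1}}\|_F\le d_j(t)+d_{j+1}(t)$. Therefore
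$$
\sqrt{e_t}\le2\xi+3\gamma\Big(\frac{\|a_t\|}{\sqrt p}+\sum_{j=1}^J2^{-j/2}d_j(t)\Big),
$$
and by Cauchy–Schwarz,
$$
e_t\le8\xi^2+18\gamma^2(J+1)\Big(\frac{\|a_t\|^2}p+\sum_{j=1}^J2^{-j}d_j(t)^2\Big).\tag{17}
$$

Fix $j$. We have $t-\pi_j<2^j$, and a given index $u$ lies in $[\pi_j,t)$ for at most $2^j$ values of $t$. So (10) yields
$$
\sum_{t<m}2^{-j}d_j(t)^2\le132(\mathcal R+\mathcal E).
$$
Moreover $\|a_t\|^2\le2\|s_t\|^2+2\rho_t\le4\|s_0\|^2+2\rho_t$. Summing (17) over $t<m$,
$$
\mathcal E\le\frac{8n}p+18\gamma^2(J+1)\Big(4\|s_0\|^2+132(J+1)(\mathcal R+\mathcal E)\Big)\le\frac19\big(\|s_0\|^2+\mathcal R+\mathcal E\big).
$$
The last step uses $18\cdot132/150^2<1/9$, $p\ge10^5$, and $n\le2\|s_0\|^2$ from (5). This proves (16).

Combining (16) with (9),
$$
F_m\le F_0-\tfrac14\mathcal R+\tfrac14\|s_0\|^2\le\Big(1+\frac1{4p}\Big)F_0.\tag{18}
$$

It remains to prove admissibility. At the initial point $\|M\|_F\le1$, so $F\le2pn^2+1\le3pn^2$. By (4), $p\ge\alpha^{-1}\ln(8n^2/\alpha)\ge K$. If all earlier iterates are admissible, then (18), applied to the current epoch and all earlier ones, bounds the potential of the next iterate by
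$$
3pn^2\Big(1+\frac1{4p}\Big)^K\le3e^{1/4}pn^2<4pn^2 .
$$
That iterate is then admissible too. By induction all iterates are admissible, and (16) holds with $m=p$. ∎

### C.2 Proof of Lemma 4

We start with an inequality valid for any symmetric $C$ and any $\lambda\ge\|M\|$. Let $Z$ have $n$ rows, and let $V=\mathrm{unit}(Z)$. Then $\|SV\|_F=\|s\|$ and $\|SV-Z\|_F=\|s-r(Z)\|$. Since $0\preceq\lambda I-M\preceq2\lambda I$,
$$
\lambda\|s\|^2-\langle C,VV^T\rangle=\langle SV,(\lambda I-M)SV\rangle
\le2\langle Z,(\lambda I-M)Z\rangle+4\lambda\|s-r(Z)\|^2.\tag{19}
$$

Now take $Z=\widetilde B\,\Xi$, where $\widetilde B=(I+M)\widetilde U/\sqrt2$, and put $B=(I+M)U/\sqrt2$. Let $\sigma_j\le\lambda$ be the absolute values of the eigenvalues of $M$. Since $\sigma^p(1-\sigma)\le1/p$ on $[0,1]$,
$$
\sum_j\sigma_j^p|1-\sigma_j|\le\omega:=\alpha\|a\|^2+n/p .
$$
By (7), $\|\widetilde B-B\|_F^2\le4n/p^2\le\omega$. In Case 1, every odd power of $M$ has zero diagonal.

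*First term of (19).* Dropping odd powers from the trace,
$$
\langle B,(\lambda I-M)B\rangle=\frac12\sum_j\sigma_j^p\big[\alpha(1+\sigma_j^2)+1-\sigma_j^2\big]\le3\omega .
$$
Since $\mathbb E\,\Xi\Xi^T=I$,
$$
\mathbb E\langle Z,(\lambda I-M)Z\rangle=\langle\widetilde B,(\lambda I-M)\widetilde B\rangle\le6\omega+4\lambda\omega\le11\omega .
$$

*Second term of (19).* Let $B'=((I+M^2)/2)^{1/2}U$. The matrix $BB^T-B'B'^T=M^{p+1}$ has zero diagonal, so $r(B)=r(B')$. The number $\sqrt{(1+\sigma^2)/2}$ lies between $1$ and $\sigma$, so
$$
\|B'-U\|_F^2\le\sum_j\sigma_j^p(1-\sigma_j)^2\le\omega .
$$
Hence $\|r(\widetilde B)-a\|\le2\sqrt\omega$. By (2),
$$
\mathbb E\|r(Z)-r(\widetilde B)\|^2\le2\alpha(\|a\|+2\sqrt\omega)^2\le5\omega .
$$
Therefore $\mathbb E\|s-r(Z)\|^2\le3(\rho+4\omega+5\omega)$, where $\rho=\rho(s)$.

*Conclusion.* Let $g=\lambda\|s\|^2-\mathbb E\langle C,VV^T\rangle$. Then (19) gives $g\le13\rho+131\omega$. By (4), (5) and $\|a\|^2\le2\|s\|^2+2\rho$, we have $\omega\le3\alpha\|s\|^2+2\alpha\rho$. Feasibility of $VV^T$ gives $\|s\|^2\le\mathrm{OPT}+g$. Thus
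$$
g\le14\rho+393\alpha(\mathrm{OPT}+g).
$$
Since $\alpha\le10^{-5}$, rearranging proves the lemma. ∎

## Appendix D. Proof of Theorem 5

**Rescaling.** Apply Lemma 1 to the pair $(C,0)$ with accuracy $1/3$ and $\beta=\delta/3$. With probability at least $1-\delta/3$, the number $\nu=\|C\Xi\|_F$ lies between $\frac23\|C\|_F$ and $\frac43\|C\|_F$. Multiplying $C$ by $4n/(3\nu)$ then gives (3). From now on assume (3) and $\mathcal A$. By Lemma 3, all iterates are admissible.

**The residual controls the potential.** Put $\eta=p\alpha\,\mathrm{OPT}\ge\mathrm{OPT}$ and $\Delta_t=F_t-p(1-\alpha)\mathrm{OPT}$. By (5), $\Delta_t\ge0$. Since $p\alpha\ge2$,
$$
F_t\le(p+2)\|s_t\|^2+2\rho_t\le p\lambda\|s_t\|^2+2\rho_t .
$$
Lemma 4 gives $\lambda\|s_t\|^2\le\mathrm{OPT}+15\rho_t+400\alpha\,\mathrm{OPT}$. Hence
$$
\Delta_t\le16p\rho_t+401\eta.\tag{20}
$$

**One epoch.** Let $\mathcal R$ and $\mathcal E$ be the sums of $\rho_t$ and $e_t$ over the epoch. By (9), $\Delta_p\le\Delta_t+2\mathcal E$ for each $t<p$. Averaging over $t$ and using (20) and Lemma 3,
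$$
\Delta_p\le17\mathcal R+\|s_0\|^2+401\eta .
$$
By (18) and the definition of $F$,
$$
\mathcal R\le4(\Delta_0-\Delta_p)+\|s_0\|^2,\qquad\|s_0\|^2\le F_0/p\le\Delta_0/p+\eta.\tag{21}
$$
These inequalities give $69\Delta_p\le68\Delta_0+18\|s_0\|^2+401\eta\le68.5\Delta_0+420\eta$. Equivalently,
$$
\Delta_p-840\eta\le\big(1-\tfrac1{138}\big)(\Delta_0-840\eta).
$$

**The last epoch.** Initially $\Delta\le3pn^2\le(3n/\alpha)\eta$. By the choice of $K$, the last epoch starts with $\Delta_0\le841\eta$. For that epoch (21) gives $\mathcal R\le3400\eta$. A uniformly random $t$ thus has $\mathbb E\rho_t\le3400\alpha\,\mathrm{OPT}$.

Each trial of Step 2 produces a certificate, so its gap is nonnegative. By Lemma 4, the expected gap is at most $51400\alpha\,\mathrm{OPT}<0.6\,\varepsilon\,\mathrm{OPT}$. By Markov's inequality, all trials have gap above $\varepsilon\,\mathrm{OPT}$ with probability at most $0.6^{2\ln(3/\delta)}\le\delta/3$. The total failure probability is at most $\delta$.

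**Cost.** We have $\sum_{t=1}^{p-1}\ell(t)=Jp/2$. An epoch therefore applies a matrix $\widetilde U$ to $bp(J+1)$ vectors, and Step 1 uses $Kbp(J+1)d$ products. With $\Lambda=\log(n/(\varepsilon\delta))$,
$$
K,J=O(\Lambda),\qquad b=O(\Lambda^3),\qquad p=O(\Lambda/\varepsilon),\qquad d=O(\Lambda/\sqrt\varepsilon).
$$
The total is $O(\varepsilon^{-3/2}\Lambda^7)$. The rescaling and Step 2, including the evaluation of the gaps, cost less. ∎

## Appendix E. Proof of Theorem 6

Let $W$ be a GOE matrix and $C=3I+W$. Products with $C$ and with $W$ are equivalent. We may assume $1\le T\le\varepsilon^{-3/2}$, so that $T/\sqrt n\le\varepsilon^{3/2}$. In this appendix, *w.h.p.* means with probability tending to one as $\varepsilon\to0$, uniformly in $n\ge\varepsilon^{-6}$ and in the algorithm.

### E.1 The optimal value

The limit $\mathrm{OPT}(W)/n\to2$ is due to Montanari and Sen (2016). We need it in polynomial dimension.

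**Lemma 10.** *W.h.p., $C\succeq0$ and $\mathrm{OPT}(W)\ge(2-\varepsilon)n$.*

**Proof.** By Property 3, w.h.p. $\|W\|\le\bar\lambda:=2+\varepsilon^2\le3$. Let $k=\lceil\varepsilon^{-2}\rceil$ and $m=\lfloor\varepsilon^{-3}\rfloor\le\sqrt n$. For $j\le m$,
$$
\mathbb E(\chi_{n-j}/\sqrt n-1)^2\le\mathbb E(\chi^2_{n-j}/n-1)^2\le3/n .
$$
So the leading $m\times m$ block in Property 4 has expected squared Frobenius distance at most $8m/n\le8\varepsilon^3$ from the adjacency matrix of a path. The $k$th largest eigenvalue of the path is $2\cos(\pi k/(m+1))=2-O(\varepsilon^2)$. By Markov's inequality, Weyl's inequality and interlacing, the $k$th largest eigenvalue of $W$ is at least $\bar\lambda-\varepsilon/4$ w.h.p.

Let $O$ contain $k$ leading orthonormal eigenvectors of $W$, and put $Z=\sqrt{n/k}\,O$. By rotation invariance, $\|O_{i\cdot}\|^2$ has the law $\mathrm{Beta}(k/2,(n-k)/2)$. Hence $\|Z_{i\cdot}\|^2$ has mean $1$ and variance at most $2/k\le2\varepsilon^2$. It follows that $\|\mathbf 1-r(Z)\|^2\le\varepsilon n/24$ w.h.p. Inequality (19), with cost $W$, $s=\mathbf 1$ and $\bar\lambda$ in place of $\lambda$, now gives $\mathrm{OPT}(W)\ge\bar\lambda n-\varepsilon n/2-\varepsilon n/2$. ∎

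### E.2 What the queries reveal

We may assume that the algorithm makes exactly $T$ queries and returns a feasible $X$ on every symmetric input. Fix its random seed so that it succeeds with probability at least $2/3-o(1)$ over $W$. By orthogonalizing, we may assume that the queries $q_1,\dots,q_T$ are orthonormal. Let $Q=[q_1,\dots,q_T]$ and $\Pi_t=I-\sum_{u\le t}q_uq_u^T$.

We use the usual Gaussian conditioning argument (see Simchowitz et al., 2018). Let $\Pi$ be a fixed orthogonal projector, $q$ a unit vector in its range, and $\Pi'=\Pi-qq^T$. Rotating $q$ to a coordinate vector and splitting off one row and column shows that
$$
\Pi W\Pi\ \overset{d}{=}\ q\tilde g^T+\tilde gq^T+\Pi'W'\Pi',\qquad\tilde g=(\Pi'+2^{-1/2}qq^T)g,
$$
where $g\sim\mathcal N(0,I/n)$ and the GOE matrix $W'$ are independent. Applying this at each query, conditionally on the past, we may generate $W$ as
$$
W=Q\widetilde G^T+\widetilde GQ^T+\Pi_TW'\Pi_T,\qquad\tilde g_t=(\Pi_t+2^{-1/2}q_tq_t^T)g_t.\tag{22}
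$$
Here $\widetilde G=[\tilde g_1,\dots,\tilde g_T]$, the matrix $G=[g_1,\dots,g_T]$ has independent $\mathcal N(0,1/n)$ entries, and $W'$ is independent of $G$. The terms added after step $t$ annihilate $q_t$. Hence $q_t$ depends only on $g_1,\dots,g_{t-1}$, and $X$ depends only on $G$.

Define $H=[h_1,\dots,h_T]$ recursively. Let $P_t$ project onto the span of $q_1,\dots,q_t,h_1,\dots,h_{t-1}$, and let $h_t$ be the normalization of $(I-P_t)g_t$. Then $H$ has orthonormal columns, and
$$
L:=Q^TH\ \text{ is strictly lower triangular, with }\ \|L\|\le1 .
$$
The projector $P_t$ has rank at most $2T$ and is independent of $g_t$. Moreover,
$$
\|\tilde g_t-g_t\|\le\|P_tg_t\|,\qquad\|h_t-g_t\|\le2\|P_tg_t\|+\big|\|g_t\|-1\big| .
$$
So $\mathbb E\|\widetilde G-G\|_F^2$ and $\mathbb E\|H-G\|_F^2$ are $O(T^2/n)=O(\varepsilon^3)$. Given $G$, the variable $\langle\Pi_TW'\Pi_T,X\rangle$ is centered Gaussian with variance at most $2\|X\|_F^2/n\le2n$. Therefore, w.h.p.,
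$$
\|H-G\|_F\le\varepsilon,\qquad\|H-\widetilde G\|_F\le\varepsilon/2,\qquad\langle\Pi_TW'\Pi_T,X\rangle\le\varepsilon n.\tag{23}
$$

### E.3 Two auxiliary lemmas

Let $z_1,\dots,z_n$ be the rows of $\sqrt n\,G$. They are independent $\mathcal N(0,I_T)$ vectors.

**Lemma 11.** *W.h.p., every symmetric $\Sigma\in\mathbb R^{T\times T}$ with $\|\Sigma\|_F\le1$ satisfies*
$$
\frac1n\sum_i|z_i^T\Sigma z_i-1|\ge\frac2\pi\|\Sigma\|_F-\varepsilon .
$$

**Proof.** Let $z,z'$ be independent standard Gaussian vectors, and let $\sigma$ be the vector of eigenvalues of $\Sigma$. Then $z^T\Sigma z-z'^T\Sigma z'$ is distributed as $2\sum_j\sigma_ju_jw_j$, with $u,w$ independent standard Gaussian vectors. Integrating over $w$ and applying Jensen's inequality to the vector $|u|$,
$$
2\,\mathbb E|z^T\Sigma z-1|\ge\mathbb E|z^T\Sigma z-z'^T\Sigma z'|=2\sqrt{2/\pi}\;\mathbb E\|\sigma\circ u\|\ge\frac4\pi\|\Sigma\|_F .
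$$

Let $\zeta$ be the supremum over $\Sigma$ of the expectation minus the empirical mean. Taking $\Sigma=0$ shows $\zeta\ge0$. Let $\epsilon_i$ be independent random signs. Symmetrization,, followed by the contraction principle (Ledoux and Talagrand, 1991) for the 1-Lipschitz map $x\mapsto|x-1|-1$, gives
$$
\mathbb E\zeta\le\frac2n\,\mathbb E\Big\|\sum_i\epsilon_iz_iz_i^T\Big\|_F\le2\sqrt{\frac{T(T+2)}n}\le4\varepsilon^{3/2}.
$$
Markov's inequality finishes the proof. ∎

The next lemma is a many-vector relative of the numerical radius bound for nilpotent contractions (Haagerup and de la Harpe, 1992).

**Lemma 12.** *Let $L\in\mathbb R^{T\times T}$ be strictly lower triangular with $\|L\|\le1$, and let $0<\mu<1$. If $\|B\|_F\le1$ and $\|(I-L)B\|_F\le2\mu$, then*
$$
\|B\|_F^4\le9\sqrt{T\mu}\;\|BB^T\|_F .
$$

**Proof.** Let $R=(I-(1-\mu)L)^{-1}$. Then $\|R\|\le1/\mu$. Also $R$ is triangular with unit diagonal, so $\operatorname{tr}R=T$. Since $R-I=(1-\mu)LR$,
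$$
T=\operatorname{tr}(R+R^T-I)=\|R\|_F^2-\|R-I\|_F^2\ge\big(1-(1-\mu)^2\big)\|R\|_F^2\ge\mu\|R\|_F^2 .
$$
Next, $\|R^{-1}B\|_F=\|(I-L)B+\mu LB\|_F\le3\mu$. Therefore
$$
\|B\|_F^4=\langle R^TB,R^{-1}B\rangle^2\le9\mu^2\langle RR^T,BB^T\rangle\le9\mu^2\|R\|\,\|R\|_F\|BB^T\|_F .
$$
Substituting the two bounds on $R$ proves the claim. ∎

### E.4 Completing the proof

For small $\varepsilon$, there is an outcome on which the algorithm succeeds and (23) and the conclusions of Lemmas 10 and 11 all hold. Fix such an outcome. Put $\mu=2\sqrt\varepsilon$, and assume $\mu\le0.1$. Success gives
$$
\langle W,X\rangle\ge(1-\varepsilon)(5-\varepsilon)n-3n\ge(2-6\varepsilon)n .
$$
Write $X=nYY^T$. Every row of $Y$ has norm $1/\sqrt n$, and $\|Y\|_F=1$. Let $B=H^TY$ and $\Sigma=BB^T$. By (22) and (23), $\langle W,X\rangle/n\le2\langle Q^TY,B\rangle+2\varepsilon$. Hence
$$
\langle Q^TY,B\rangle\ge1-\mu^2,\qquad1-\mu^2\le\|B\|_F\le1 .
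$$
Since $Q$ and $H$ have orthonormal columns,
$$
\|Y-HB\|_F^2+\|Y-QB\|_F^2=2-2\langle Q^TY,B\rangle\le2\mu^2.\tag{24}
$$

*The unit diagonal makes $\|\Sigma\|_F$ small.* By (23) and (24), $\|GB-Y\|_F\le\sqrt2\mu+\varepsilon$ and $\|GB\|_F\le1+\varepsilon$. The $i$th row of $GB$ has squared norm $z_i^T\Sigma z_i/n$. By Cauchy–Schwarz,
$$
\frac1n\sum_i|z_i^T\Sigma z_i-1|=\sum_i\big|r(GB)_i^2-r(Y)_i^2\big|\le(\sqrt2\mu+\varepsilon)(2+\varepsilon).
$$
We have $\|\Sigma\|_F\le\|B\|_F^2\le1$ and $\varepsilon\le\mu/40$. Lemma 11 therefore gives $\|\Sigma\|_F\le5\mu$.

*Few queries make $\|\Sigma\|_F$ large.* By (24),
$$
\|(I-L)B\|_F=\|Q^T(QB-HB)\|_F\le2\mu .
$$
Lemma 12 now yields $(1-\mu^2)^4\le9\sqrt{T\mu}\cdot5\mu$. Consequently
$$
T\ge\frac{0.99^8}{2025\,\mu^3}\ge\frac{\varepsilon^{-3/2}}{20000}.\qquad\text{∎}
$$

## Appendix F. Proofs of Corollaries 7 and 8

**Proof of Corollary 7.** The case $C=0$ is trivial and is detected by one Gaussian product. Otherwise, apply Theorem 5 with $A=C$. Split the output into blocks $V_1,V_2$ and $y^1,y^2$.

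Testing the certificate on vectors $(x,x)$ gives $\mathrm{Diag}(y^1+y^2)\succeq C$. The matrix $V=[V_1,V_2]/\sqrt2$ has unit rows, and
$$
\langle C,VV^T\rangle-\langle C,V_1V_2^T\rangle=\tfrac12\langle C,(V_1-V_2)(V_1-V_2)^T\rangle\ge0 .
$$
This holds for every feasible pair, with equality when $V_1=V_2$. So the two problems have the same optimum, and the gap does not increase. Forming $V$ requires no products. ∎

**Proof of Corollary 8.** Apply Corollary 7 with accuracy $\varepsilon/2$ to $C'=C+\mathrm{Diag}(w)\succeq0$. On feasible matrices the two objectives differ by the constant $\sum_iw_i$. If $y$ is a certificate for $C'$, then $y-w$ is one for $C$, with the same gap. Finally, $C'\preceq2\,\mathrm{Diag}(w)$ gives $\mathrm{OPT}(C')\le2\sum_iw_i$. ∎
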